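\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating the Copula of a Time-Changed Brownian Motion under an Unknown Transformation: The Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-changed Brownian motion is sampled $n$ times on a fixed interval through an unknown increasing transformation. We show that, for volatility of any smoothness $\beta>0$, the minimax rate for estimating its conditional copula is exactly $n^{-\beta/(2\beta+1)}$. The rate is attained by an estimator which uses only the ranks of the data. The rate $n^{-1/2}$, available when the transformation is known, is lost as soon as there are two smooth candidates for it.
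\end{abstract}

\section{Introduction}

By Sklar's Theorem, the law of a random vector with continuous margins splits uniquely into these margins and a copula. The copula is unchanged by increasing transformations of the coordinates. This invariance is the main reason for using it: dependence can be studied without modelling the scale on which the data are recorded.

The same idea applies to the dependence of a process on its own past. The copula of Brownian motion was found in \cite{DNO}, and \cite{Schmitz,WG,BST} build new processes by transforming the state of a Gaussian process or a diffusion. For regular parametric copulas, not knowing the transformation does not affect the rate of estimation. See \cite{GGR,HNW,SAW} for independent samples, \cite{CF} for stationary Markov chains, and \cite{BHK} for an unknown transformation of an ergodic parametric diffusion. In all these settings the empirical distribution function reveals the margins.

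Sauri and Zinn \cite{SZ} considered a non-parametric problem with neither repetitions nor ergodicity. They observe one path of a time-changed Brownian motion $X=W_T$ at high frequency, and estimate its conditional copula at rate $n^{-1/2}$ by substituting the realized variance for the clock $T$. Their estimator, unlike its target, is not invariant. The process $Y=f(X)$ has the same copulas as $X$ for every strictly increasing $f$, but its realized variance does not estimate $T$. The empirical distribution of the path does not reveal $f$ either, since it converges to a random occupation measure. It is therefore not clear that the copula can be estimated from $Y$ at all.

We show that it can, and we determine the cost of not knowing $f$. If the volatility has smoothness $\beta$, the optimal rate is $n^{-\beta/(2\beta+1)}$, with no logarithmic factor. This gives $n^{-1/4}$ at the regularity of a diffusion, and $n^{-H/(2H+1)}$ at that of a fractional Brownian motion with Hurst index $H$. The upper bound is uniform in all arguments of the copula and assumes nothing about $f$ beyond monotonicity. The lower bound holds at a single point. To our knowledge, not even consistency was previously known in this model. High-frequency copulas of a different kind, linking the volatilities of two directly observed assets, are studied in \cite{CLLP}.

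Section \ref{sec:back} fixes the model and the notation. Section \ref{sec:res} states the results and constructs the estimator. Section \ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

\subsection{Copulas of a transformed Time-Changed Brownian motion}

Let $B$ be a Brownian motion, let $\sigma$ be a positive continuous process independent of $B$, and let $f:\R\to\R$ be strictly increasing. For $t\in[0,1]$ put
\[
X_t=\int_0^t\sigma_s\,dB_s,\qquad T_t=\int_0^t\sigma_s^2\,ds,\qquad Y_t=f(X_t).
\]
Then $X_t=W_{T_t}$ for a Brownian motion $W$ independent of $\sigma$. For $0\le s\le t$ and $t>0$, let $\psi(s,t;\cdot,\cdot)$ be the Gaussian copula with correlation $\sqrt{s/t}$. Given $\sigma$, both $(X_s,X_t)$ and $(Y_s,Y_t)$ have the copula
\[
C(s,t;u,v)=\psi(T_s,T_t;u,v).
\]
As in \cite{SZ}, we call it the \emph{conditional copula}. For deterministic $\sigma$ it is the ordinary copula. It does not change if $\sigma$ is multiplied by a constant.

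Fix $\beta>0$, $K>1$ and constants $K_p\ge1$, and put $d=\lceil\beta\rceil-1$. The class $\Sigma_\beta$ consists of the processes $\sigma$ with $C^d$ paths such that
\[
K^{-1}\le\sigma\le K,\qquad \|\sigma^{(d)}_t-\sigma^{(d)}_s\|_p\le K_p|t-s|^{\beta-d}\quad\text{for all }s,t\text{ and }p\ge1,
\]
where $\|\cdot\|_p$ is the norm of $L^p(\P)$. It contains a ball of deterministic $\beta$-H\"older functions around the constant $1$. With suitable constants, it also contains Lipschitz functions, valued in $[K^{-1},K]$, of a continuous It\^o process with bounded coefficients ($\beta=1/2$) or of a fractional Brownian motion ($\beta=H$).

We let $\F_t$ be generated by the whole path of $\sigma$ and by $(B_s)_{s\le t}$. Given $\F_0$, the process $X$ has independent centred Gaussian increments, with variance per unit of time in $[K^{-2},K^2]$.

\subsection{Orders of convergence and auxiliary results}

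All bounds are for large $n$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the small constants $c>0$, are uniform over $\Sigma_\beta$. We write $Z_n=O_\P(a_n)$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\sigma\in\Sigma_\beta}\P(|Z_n|>Ma_n)=0,
\]
and $Z_n=O_*(a_n)$ if $\|Z_n\|_p\lesssim a_n$ for each $p$. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. The maximum of polynomially many $O_*(1)$ variables is w.o.p.\ smaller than any given positive power of $n$. When proving that a bounded variable is $O_*(n^{-c})$, we may restrict ourselves to an event of overwhelming probability.

Let $P_t$ be the Taylor polynomial of degree $d$ of $\sigma$ at $t$. Taylor's formula and Kolmogorov's criterion give
\begin{equation}\label{eq:taylor}
\sup_{s:|s-t|\le a}|\sigma_s-P_t(s)|=O_*(a^\beta),\qquad
\sup_{|s-s'|\le a}|\sigma_s-\sigma_{s'}|=O_*(a^{\beta/(2\beta+1)}).
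\end{equation}
For martingale differences $Z_i$ with predictable quadratic variation $V$, and $p\ge2$, we use the inequalities of Burkholder and Rosenthal \cite[Chapter 2]{HH}:
\begin{equation}\label{eq:burk}
\Big\|\sum Z_i\Big\|_p\lesssim\Big(\sum\|Z_i\|_p^2\Big)^{1/2},\qquad
\Big\|\sum Z_i\Big\|_p\lesssim\|V\|_{p/2}^{1/2}+\Big(\sum\|Z_i\|_p^p\Big)^{1/p}.
\end{equation}
We also need the Ray--Knight Theorem \cite[Chapter XI]{RY}. Run a Brownian motion from $a$ until it hits $a'<a$. Its local time at $a'+x$, as a process in $x\ge0$, is a squared Bessel process of dimension $2$ up to $x=a-a'$, and of dimension $0$ afterwards. The former is positive for $x>0$. The latter is absorbed at zero and, started from $y$, survives for a time $x$ with probability $1-e^{-y/(2x)}$.

\section{Estimating the conditional copula of $Y$}\label{sec:res}

We observe $Y_{i/n}$ for $i=0,\dots,n$, and neither $\sigma$ nor $f$ is known. The ranks of these observations are those of the $X_{i/n}$, so rank statistics do not depend on $f$. Put
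\[
r=r_n=n^{-\beta/(2\beta+1)}.
\]
In Section \ref{sec:constr} we construct from the ranks a function $\hat\sigma^n:[0,1]\to[K^{-2},K^2]$ and numbers $\hat X^n_0,\dots,\hat X^n_n$. We estimate $C$ by
\[
\hat C^n(s,t;u,v)=\psi(\hat T^n_s,\hat T^n_t;u,v),\qquad \hat T^n_t=\int_0^t(\hat\sigma^n_s)^2ds .
\]

\begin{theorem}\label{thm:upper}
For every $\beta>0$ and $t_0\in(0,1]$,
\begin{equation}\label{eq:main}
\sup_{t_0\le t\le1}\ \sup_{0\le s\le t}\ \sup_{u,v\in[0,1]}|\hat C^n(s,t;u,v)-C(s,t;u,v)|=O_\P(r_n).
\end{equation}
Moreover, there are random variables $\varsigma_n\in[K^{-1},K]$ such that, for every $a>0$,
\begin{equation}\label{eq:vol}
\|\varsigma_n\hat\sigma^n-\sigma\|_{L^2[0,1]}=O_\P(r_n),\qquad
\max_i|\varsigma_n\hat X^n_i-X_{i/n}|=O_\P(r_n),
\end{equation}
where the maximum is over the $i$ with $\min X+a\le X_{i/n}\le\max X-a$.
\end{theorem}

Thus the ranks also recover the volatility and the latent path, up to a common factor. The rate $r_n$ is familiar from the estimation of spot volatility \cite{Hoff}. Since $C$ depends only on integrals of $\sigma^2$, one would expect to estimate it faster, and for known $f$ the pointwise rate is indeed $n^{-1/2}$ \cite[Theorem 2]{SZ}. Our second result shows that this gain disappears entirely.

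\begin{theorem}\label{thm:lower}
Fix $\beta>0$, $0<s<t\le1$ and $u,v\in(0,1)$. There are $c>0$ and increasing $C^\infty$ diffeomorphisms $f_n$ of $\R$, with $\sup|f_n'-1|\to0$, such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde C}\ \sup_{\sigma}\ \max_{f\in\{\mathrm{id},f_n\}}
\P\big(|\tilde C-C(s,t;u,v)|\ge c\,r_n\big)\ge c .
\]
The infimum is over all estimators based on $(Y_{i/n})_{i\le n}$, and the supremum is over the deterministic $\sigma\in\Sigma_\beta$.
\end{theorem}

\begin{corollary}
For $\sigma\in\Sigma_\beta$ and unknown increasing $f$, the minimax rate for $C$ is $n^{-\beta/(2\beta+1)}$. It is the same for the pointwise loss and the uniform loss in \eqref{eq:main}, for smooth and for arbitrary $f$, and for the full data and their ranks.
\end{corollary}

Here is an informal explanation. For smooth $f$, the log-volatility of $Y$ is $\log\sigma_t+\log f'(X_t)$. The two terms can be told apart only because the second moves with the path and the first does not. Separating them resembles the estimation of a leverage effect, where the rate $n^{-1/4}$ also appears \cite{WM}.

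Neither structural assumption can simply be dropped. Suppose that $f$ may depend on time. For smooth, positive and non-constant $a$, the processes $a(t)B_t$ and $\int_0^ta\,dB$ have different copulas, yet their laws are equivalent by Girsanov's Theorem. Hence no estimator is consistent. Suppose instead that $\sigma$ may depend on $B$. If $f(0)=0$ and $f'$, $1/f'$, $f''$ are bounded, then $f(B)$ and the martingale solving $dX=f'(f^{-1}(X))dB$ have equivalent laws. Hence the clock cannot be recovered, even up to a factor.

Our estimator depends on $\beta$ and $K$. It is designed to settle the rate: we have not optimized its constants, and we do not derive a limit distribution.

\subsection{Construction of the estimator}\label{sec:constr}

Over a short period, counting visits and level crossings gives a \emph{ruler}, which measures distances near the current position with relative error $r$. Laying $N$ such rulers end to end would accumulate $N$ errors. However, a path which travels $N$ ruler lengths passes each point about $N$ times, and by reflection symmetry the errors of these passages are nearly centred. Averaging them gives a ruler which is $N$ times longer and has the same order of relative error. We can afford to take $N$ equal to a small power of $n$, so a bounded number of repetitions reaches every scale.

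Let $m$ be the smallest multiple of $2d+1$ with $m\ge r^{-2}$, and put
\[
h=m/n,\qquad\delta=\sqrt h,\qquad A=4K,\qquad\eta=\frac{\beta}{100(1+\beta)^2}.
\]
Then $r\asymp m^{-1/2}\asymp h^\beta$ and $r\delta\asymp n^{-1/2}$. A \emph{window} of order $k\ge0$ is an interval $I=[j\ell^2,(j+1)\ell^2]\subset[0,1]$, where $j$ is an integer and $\ell=2^k\delta$. We call $\ell_I=\ell$ its radius, denote its left endpoint by $t_I$, and put $x_I=X_{t_I}$ and $\sigma_I=\sigma_{t_I}$.

A ruler on $I$ consists of an event $S_I$ (``$I$ is accepted'') and a non-decreasing function $\phi_I$ on $\R$ with $\phi_I(x_I)=0$, which estimates $(z-x_I)/\sigma_I$. The event depends only on the relative order of the $X_{i/n}$ with $i/n\in I$. The value $\phi_I(z)$ depends only on the relative order of these numbers and $z$. We write
\[
\phi[z,z']=\phi(z')-\phi(z),\qquad\phi^{-1}(y)=\inf\{z:\phi(z)\ge y\},
\]
and also $\phi[J]$ for the increment over an interval $J$. A finite value of $\phi_I^{-1}$ is one of the $X_{i/n}$. For this reason every operation below can be carried out with the ranks alone.

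\medskip\noindent\textbf{Step 1: windows of order $0$.}
Put $\xi_i=\sqrt n(X_{t_I+i/n}-x_I)$ for $0\le i\le m$. Consider the $d+1$ separated parts
\[
\Pi_a=\{i:2a\le(2d+1)i/m<2a+1\},\qquad a=0,\dots,d.
\]
Step $j$ \emph{crosses} $z$ if $z$ lies strictly between $\xi_j$ and $\xi_{j+1}$. For $i\in\Pi_a$, let $\nu_i(z)$ count the steps $j\in\Pi_a$, $j<i$, which cross $z$. Let $q_0=\lceil c_0\sqrt m\rceil$, with $c_0$ chosen in Lemma \ref{lem:base}. A level is \emph{covered} if it is crossed at least $q_0$ times in every part. For a function $P$ and an interval $J$, put
\[
R_a(P;J)=\frac{2\sqrt{2/\pi}}{q_0+1}\sum_{i\in\Pi_a}P(i/m)\Big(1-\frac{\nu_i(\xi_i)}{q_0}\Big)_+\ind_J(\xi_i).
\]
Let $z^+>0$ and $z^-<0$ be the points closest to $0$ for which $R_0(1;(0,z^+])$ and $R_0(1;[z^-,0))$ are at least $2KA\sqrt m$. Put $J^*=[z^-,z^+]$. Find the polynomial $P$ of degree at most $d$ with
\begin{equation}\label{eq:system}
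R_a(P;J^*)=\sqrt m,\qquad a=0,\dots,d,
\end{equation}
and let $\hat P_I=P/P(0)$. For $\beta\le1$ this is simply $\hat P_I=1$. Accept $I$ if these objects exist, every level of $J^*$ is covered, and $1/2\le\hat P_I\le2$ on $[0,1]$. In that case put, for $z>0$,
\[
\phi_I\Big(x_I+\frac z{\sqrt n}\Big)=\frac{R_0(\hat P_I;(0,z])}{\sqrt n},\qquad
\phi_I\Big(x_I-\frac z{\sqrt n}\Big)=-\frac{R_0(\hat P_I;[-z,0))}{\sqrt n}.
\]

\medskip\noindent\textbf{Step 2: longer windows.}
Let $b$ be the largest integer with $2^b\le\delta^{-\eta}$. The orders $1,\dots,b-1$ are not used. A window $I$ of order $k\ge b$ is divided into subwindows of order $0$ if $k<2b$, and of order $k-b$ otherwise. The depth of this recursion is at most $2/\eta$. Let $\ell$ be the radius of the subwindows and $N=\ell_I/\ell$, so that
\[
\delta^{-\eta}/2\le N\le\delta^{-2\eta}\le r^{-1/2}.
\]
Number the subwindows $j=0,\dots,N^2-1$, and write $t_j,x_j,\phi_j$ accordingly. Put $k^*=\lceil2KAN\rceil$ and $q=\lceil c_1N\rceil$, with $c_1$ chosen for each depth in Lemma \ref{lem:ind}.

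The first half of $I$ supplies nearly equidistant \emph{markers} $y_k$, $|k|\le k^*+1$. Require subwindow $0$ to be accepted, and set $y_0=x_I$ and $y_1=\phi_0^{-1}(\ell)$. Given $y_{k-1}$ and $y_k$ with $k\ge1$, take the first accepted $j$ in the first half with $x_j\in[y_{k-1},y_k]$, and put
\[
y_{k+1}=\phi_j^{-1}\big(2\phi_j(y_k)-\phi_j(y_{k-1})\big).
\]
For $k\le0$, obtain $y_{k-1}$ from $y_{k+1}$ and $y_k$ in the same way.

The second half of $I$ measures the gaps between the markers. For each $|k|\le k^*$, \emph{select} the first $q$ accepted subwindows $j\equiv2\pmod 4$ of the second half such that $x_j\in[y_{k-1},y_{k+1}]$ and subwindow $j-2$ contains observations strictly on both sides of $y_k$. Put
\[
\rho_{jk}(z)=\frac{\phi_j[y_{k-1},z]}{\phi_j[y_{k-1},y_{k+1}]},\qquad
\rho_k(z)=\frac1q\sum_{j\text{ selected for }k}\rho_{jk}(z).
\]
Define numbers $\hat g_k$ by $\hat g_1=\ell$ and $\hat g_{k+1}/\hat g_k=(1-\rho_k(y_k))/\rho_k(y_k)$. Define $\phi$ by $\phi(y_0)=0$ and
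\[
\phi[y_{k-1},z]=\hat g_k\,\rho_k(z)/\rho_k(y_k),\qquad z\in[y_{k-1},y_k],\quad|k|\le k^*,
\]
and extend it by constants. The construction \emph{succeeds} if all of this is well defined and $\ell/2\le\hat g_k\le2\ell$ for all $k$. Repeat it for $-X$, obtaining a function $\tilde\phi$. Accept $I$ if both constructions succeed, and put $\phi_I(z)=(\phi(z)-\tilde\phi(-z))/2$.

\medskip\noindent\textbf{Step 3: a global ruler.}
Start from $z_0=X_0=0$. Given $z_i$, consider the accepted windows of order at least $b$ with $|\phi_I(z_i)|\le\ell_I$. Stop if there is none. Otherwise let $I_i$ be the earliest one of largest radius, and put $z_{i+1}=\phi_{I_i}^{-1}(2\ell_{I_i})$. Let $I$ be the shorter of $I_i$ and $I_{i+1}$ (the former in case of a tie), and put $J_i=[z_{i+1},\phi_I^{-1}(\phi_I(z_{i+1})+\ell_I)]$. Starting from $\gamma_0=1$ and $\Psi(z_0)=0$, define
\[
\gamma_{i+1}=\gamma_i\frac{\phi_{I_i}[J_i]}{\phi_{I_{i+1}}[J_i]},\qquad
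\Psi[z_i,z]=\gamma_i\,\phi_{I_i}[z_i,z]\quad\text{for }z\in[z_i,z_{i+1}].
\]
Proceed likewise downwards from $z_0$, with the same $I_0$. Put $\hat X^n_i=\Psi(X_{i/n})$ where this is defined, and $\hat X_i^n=0$ elsewhere.

An accepted window $I$ of order $0$ is \emph{linked} if $J_I=[x_I,\phi_I^{-1}(\delta)]$ lies in the domain of $\Psi$. For $s\in[0,1]$, take the linked window with $t_I$ nearest to $s$, and let $\hat\sigma^n_s$ be the truncation to $[K^{-2},K^2]$ of
\[
\tilde\sigma_I(s)=\frac{\Psi[J_I]}{\phi_I[J_I]}\,\hat P_I\Big(\frac{s-t_I}h\Big).
\]
If an operation in this step is undefined, or if the $z_i$ fail to be strictly monotone, put $\hat\sigma^n=1$ and $\hat X^n=0$.

\section{Proofs}\label{sec:proofs}

We measure the error of a ruler by
\[
e_I(y)=\ind_{S_I}\big(\sigma_I\phi_I(x_I+y)-y\big),\qquad|y|\le A\ell_I .
\]
It is bounded by a constant, and given $\F_0$ it is independent of $\F_{t_I}$. Let $\osc(e_I;J)$ be its oscillation over $J\cap[-A\ell_I,A\ell_I]$. We shall prove that all rulers have the following properties, with uniform constants.
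\begin{itemize}
\item[(P1)] There is an event $G_I$, determined by the increments of $X$ over $I$ and invariant under $X\mapsto-X$, such that $\P(G_I\mid\F_0)\ge c$ and, w.o.p., $G_I$ implies $S_I$.
\item[(P2)] For every deterministic interval $J$, $\osc(e_I;J)=O_*(r(|J|+\delta))$. In particular, $\Theta_I:=\sup|e_I|/(r\ell_I)=O_*(1)$.
\item[(P3)] Replacing $X$ by $-X$ turns $e_I(y)$ into $-e_I(-y)$. In particular, $\bar e_I(y):=\E[e_I(y)\mid\F_0]$ is odd.
\end{itemize}
Property (P3) holds by construction. By monotonicity, an accepted ruler satisfies
\begin{equation}\label{eq:inverse}
|\phi_I^{-1}(y)-x_I-\sigma_Iy|\le\sup|e_I|\qquad\text{if }\sigma_I|y|+\sup|e_I|<A\ell_I .
\end{equation}

Let $L(z)$ be the local time of $W$ at level $z$ and time $T_1$. The time spent by $X$ in a set $J$ is within a factor $K^2$ of $\int_JL$. Let $D(z)$ be the distance from $z$ to the complement of the range of $X$.

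\begin{lemma}\label{lem:occ}
\begin{itemize}
\item[(i)] $\sup_{z:D(z)>0}D(z)^{1+\eta}/L(z)=O_\P(1)$.
\item[(ii)] For every $M$ there is $c>0$ such that, for any $[s,s+a^2]\subset[0,1]$, the following has probability at least $c$ given $\F_s$. The increment of $X$ over this period is at most $a/c$ in absolute value, and during it $X$ spends a time at least $ca|J|$ in every interval $J\subset[X_s-Ma,X_s+Ma]$.
\item[(iii)] Divide $[s,s']$ into periods of length $a^2$. Suppose each period carries an event which is known at its end and has conditional probability at least $c'$ at its start. Let $J$ be an $\F_s$-measurable closed interval with $|J|\ge c'a$. Let $\mathcal N$ count the periods which start with $X$ in $J$ and whose event occurs. Then, for some $c=c(c',K)>0$ and all $k>0$,
\[
\P\Big(\int_s^{s'}\ind_J(X_t)dt\ge ka^2,\ \mathcal N<ck\ \Big|\ \F_s\Big)\le c^{-1}e^{-ck}.
\]
\end{itemize}
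\end{lemma}

\begin{proof}
(i) By scaling, it suffices to show that the supremum is a.s.\ finite for a Brownian motion on $[0,1]$. Apply the Ray--Knight Theorem to the countably many pieces of path which start at a rational time and end on hitting a rational level. Every interior point of the range lies strictly between the endpoints of such a piece contained in $[0,1]$. So the continuous function $L$ is positive in the interior of the range.

One such piece, contained in $[0,1]$, passes through the maximum $\bar z$ and ends below its starting point. Near $\bar z$, therefore, $L$ dominates a squared Bessel process $Z$ of dimension $0$ which is absorbed at $\bar z$. After first falling to $2^{-k}$, such a process survives longer than $2^{-k/(1+\eta)}$ with probability at most $2^{-k\eta/(1+\eta)}$. The Borel--Cantelli Lemma gives $\bar z-z\le(2Z(z))^{1/(1+\eta)}$ for $z$ near $\bar z$. The minimum is treated in the same way.

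(ii) By the positivity just proved, the local time of $W$ at time $K^{-2}$ is bounded away from zero on $[-M,M]$ with positive probability. Intersect this event with a large bound on $\sup_{[0,K^2]}|W|$ and rescale.

(iii) Let $\tau$ be the first visit to $J$ after $s$. Consider the period which starts in $[\tau+a^2,\tau+2a^2)$. Given $\F_\tau$, its initial position is Gaussian, with mean in $J$ and variance of order $a^2$. So it is counted in $\mathcal N$ with probability bounded below. Repeat this trial from the first visit after $\tau+3a^2$, and so on, regarding trials which start after $s'-3a^2$ as successes. If the time spent in $J$ is at least $ka^2$, the first $\lfloor k/3\rfloor-1$ trials start by $s'-3a^2$. A binomial tail bound concludes the proof.
\end{proof}

For a window of order $0$, let $s_i\in[K^{-1},K]$ be the standard deviation of $\xi_{i+1}-\xi_i$ given $\F_0$. We regard $s$ as the function $i/m\mapsto s_i$. By \eqref{eq:taylor},
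\begin{equation}\label{eq:si}
\max_i|s_{i+1}-s_i|+\max_i|s_i-P_{t_I}(t_I+i/n)|=O_*(r).
\end{equation}
Let $\nu^a(z)$ be the total number of crossings of $z$ in $\Pi_a$, and put
\[
\lambda_a(J)=\frac2{q_0+1}\int_J\ \sum_{0\le k<\nu^a(z)}\Big(1-\frac k{q_0}\Big)_+dz .
\]
Then $\lambda_a(J)\le|J|$, with equality if all levels of $J$ are covered. The approximation of local time by crossings, and its analysis through a Poisson equation, are classical \cite{Azais,Jacod}. In the next lemma, the weights $(1-\nu_i/q_0)_+$ remove the unknown local time and keep the sums adapted.

\begin{lemma}\label{lem:cross}
For each $a$, we have $\sup_J|R_a(s;J)-\lambda_a(J)|=O_*(1)$, where $J$ runs over the subintervals of $[-4K^2A\sqrt m,4K^2A\sqrt m]$.
\end{lemma}

\begin{proof}
All sums are over $i\in\Pi_a$, and $\E_i$ is the expectation given $\F_{t_I+i/n}$. Put $w_i=(1-\nu_i/q_0)_+\ind_J$ and $v_i=|\int_{\xi_i}^{\xi_{i+1}}w_i(z)dz|$. Then
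\[
\sum v_i=\frac{q_0+1}2\lambda_a(J),\qquad\E_iv_i=\sqrt{2/\pi}\,s_i\,(\kappa_{s_i}*w_i)(\xi_i).
\]
Here $\kappa(y)=\sqrt{\pi/2}\,(1-\Phi(|y|))$ is a probability density, $\Phi$ is the standard normal distribution function, and a subscript $s$ denotes the image of a measure under $y\mapsto sy$.

The Fourier transform $\hat\kappa$ is even, has bounded derivatives of all orders, and $\hat\kappa(0)=1$. Hence $(1-\hat\kappa(y))/(e^{y^2/2}-1)$ is the Fourier transform of a Schwartz function $\chi$. Let $\iota$ be the unit mass at $0$, and put $\mu=\iota-\kappa+\chi$. Comparing Fourier transforms gives $(\iota-\Phi')*\mu=\iota-\kappa$. So the functions $u_i=\sqrt{2/\pi}\,s_i\,\mu_{s_i}*w_i$ satisfy
\[
u_i(\xi_i)-\E_iu_i(\xi_{i+1})=\sqrt{2/\pi}\,s_iw_i(\xi_i)-\E_iv_i .
\]
With $V_i=u_i(\xi_{i+1})-v_i$ and $M(J)=\sum(V_i-\E_iV_i)$, we obtain
\begin{equation}\label{eq:poisson}
\frac{q_0+1}2\big(R_a(s;J)-\lambda_a(J)\big)=\sum\big(u_i(\xi_i)-u_i(\xi_{i+1})\big)+M(J).
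\end{equation}

The map $s\mapsto s\mu_s$ is Lipschitz in total variation on $[K^{-1},K]$, and $|w_{i+1}-w_i|\le1/q_0$. Thus $|u_i|\lesssim1$ and $|u_{i+1}-u_i|\lesssim1/q_0+|s_{i+1}-s_i|$. Summation by parts and \eqref{eq:si} show that the supremum over $J$ of the absolute value of the first sum on the right of \eqref{eq:poisson} is $O_*(\sqrt m)$.

Next, $u_i^2\lesssim|\mu_{s_i}|*\ind_J$ and $v_i^2\le|\xi_{i+1}-\xi_i|\,|\int_{\xi_i}^{\xi_{i+1}}\ind_J|$. Hence $\E_iV_i^2\le\theta_i(\xi_i)$ for $\F_0$-measurable functions $\theta_i\ge0$ with $\sup\theta_i\lesssim1$ and $\int\theta_i\lesssim|J|$. The density of $\xi_j-\xi_i$ is $O((j-i)^{-1/2})$, so for $|J|\ge1$
\[
\E_i\sum_{j\ge i}\theta_j(\xi_j)\lesssim\sqrt m\,|J|.
\]
Expanding a power of the sum and conditioning successively gives $\sum\theta_i(\xi_i)=O_*(\sqrt m|J|)$. Since $V_i=O_*(1)$, the second inequality in \eqref{eq:burk} yields $\|M(J)\|_p\lesssim(\sqrt m|J|)^{1/2}$ for $p\ge4$. The martingale $M(J)$ is additive in $J$. By dyadic chaining, the maximum of $|M(J)|$ over the intervals $(z,z']$ with integer endpoints of size $O(\sqrt m)$ is $O_*(\sqrt m)$. As $q_0\asymp\sqrt m$, the claim holds for such intervals. It extends to all intervals because $R_a(s;\cdot)$ is a positive measure and $\lambda_a$ has density at most $1$.
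\end{proof}

\begin{lemma}\label{lem:base}
If $c_0$ is small enough, the rulers of order $0$ satisfy (P1) and (P2), and
\begin{equation}\label{eq:poly}
\ind_{S_I}\sup_{0\le y\le1}|\sigma_I\hat P_I(y)-P_{t_I}(t_I+hy)|=O_*(r).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_I$ be the event that all levels $|z|\le4K^2A\sqrt m$ are covered. Apply Lemma \ref{lem:occ}(ii) successively, with increasing $M$, to the $2d+1$ equal pieces of $I$. With probability bounded below, in each piece $X$ spends a time at least $c\sqrt m/n$ in every interval of length $n^{-1/2}$ within $5K^2A\delta$ of $x_I$. Now apply Lemma \ref{lem:occ}(iii) to single steps and the events $\xi_{i+1}-\xi_i>3$, with a union bound over $O(\sqrt m)$ intervals. This gives $\P(G_I\mid\F_0)\ge c$ for small $c_0$.

Suppose that $G_I$ or $S_I$ holds, and that the suprema in Lemma \ref{lem:cross} are at most $m^{1/4}$, which is true w.o.p. Since $R_a(1;\cdot)$ is within a factor $K$ of $R_a(s;\cdot)$, the points $z^\pm$ exist and
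\[
A\sqrt m\le|z^\pm|\le3K^2A\sqrt m .
\]
Moreover $J^*$ is covered, and $R_a(1;J^*)\asymp\sqrt m$ for all $a$.

For any polynomial $Q$ of degree at most $d$, the ratio $R_a(Q;J^*)/R_a(1;J^*)$ is the value of $Q$ at a point of $[2a,2a+1]/(2d+1)$. These $d+1$ points are separated, so Lagrange interpolation gives
\begin{equation}\label{eq:lagr}
\sup_{[0,1]}|Q|\lesssim m^{-1/2}\max_a|R_a(Q;J^*)|.
\end{equation}
In particular, \eqref{eq:system} has a unique solution $P$. Let $P^\circ(y)=P_{t_I}(t_I+hy)$. By \eqref{eq:si} and Lemma \ref{lem:cross}, $R_a(P^\circ;J^*)=|J^*|+O_*(1)$. Applying \eqref{eq:lagr} to $Q=|J^*|m^{-1/2}P-P^\circ$ gives $\sup|Q|=O_*(r)$. As $P^\circ(0)=\sigma_I$, we get $\sup|\sigma_I\hat P_I-P^\circ|=O_*(r)$ on an event of overwhelming probability. This proves \eqref{eq:poly}. With \eqref{eq:taylor} it also shows that w.o.p.\ $1/2\le\hat P_I\le2$, which completes (P1).

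Finally, $R_0(1;\R)\lesssim\sqrt m$. Hence, uniformly over intervals $J\subset J^*$,
\[
\sigma_IR_0(\hat P_I;J)=R_0(s;J)+O_*(1)=|J|+O_*(1).
\]
Thus $\sup|e_I|=O_*(n^{-1/2})=O_*(r\delta)$, which is (P2).
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:ind}
In Step 2, suppose that the rulers of the subwindows satisfy (P1)--(P3). If $c_1$ is small enough, so does the ruler of $I$. Consequently, all rulers satisfy (P1)--(P3) with uniform constants.
\end{lemma}

\begin{proof}
The last assertion follows from the first, because the depth of the recursion is bounded. We may take $x_I=0$. Since $(\sigma,X)$ and $(\sigma,-X)$ have the same law, and $G_I$ will be invariant, it suffices to study $\phi$ and its event of success. Sums over $j$ are over subwindows.

\emph{The markers.} Put $g_k=y_k-y_{k-1}$. The event $\Omega_1=\{\max_j\Theta_j\le r^{-1/4}\}$ has overwhelming probability. On it, \eqref{eq:inverse} and induction show that, as long as the markers are defined,
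\[
|g_1-\sigma_I\ell|\le r\ell\,\Theta_0,\qquad|g_{k+1}-g_k|\le4r^{3/4}\ell .
\]
Since $N\le r^{-1/2}$, this implies
\begin{equation}\label{eq:gaps}
|g_{k+1}-g_k|\le\ell/N,\qquad|g_k/(\sigma_I\ell)-1|\le1/10 .
\end{equation}
Let $\Omega_2$ be the event that all markers are defined and satisfy \eqref{eq:gaps}. It is known at the midpoint of $I$. Let $\omega_{jk}$ be the indicator that $\Omega_2$ holds and $j$ is selected for $k$. Then $\sum_j\omega_{jk}\le q$ and $\sum_k\omega_{jk}\le3$.

\emph{Linearization.} Put $\epsilon_j(z)=e_j(z-x_j)$ and $\rho_k^\circ(z)=(z-y_{k-1})/(g_k+g_{k+1})$. On $\Omega_1$, if $\omega_{jk}=1$ and $z,z'\in[y_{k-1},y_{k+1}]$, then
\begin{equation}\label{eq:ratio}
\rho_{jk}[z,z']-\rho^\circ_k[z,z']=
\frac{\epsilon_j[z,z']-\rho_k^\circ[z,z']\,\epsilon_j[y_{k-1},y_{k+1}]}{g_k+g_{k+1}+\epsilon_j[y_{k-1},y_{k+1}]} .
\end{equation}
Suppose that $\Omega_1\cap\Omega_2$ holds and that $q$ subwindows are found for each $k$. Then $\Delta_k=\rho_k(y_k)-\rho_k^\circ(y_k)$ satisfies
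\begin{equation}\label{eq:delta}
|\Delta_k|\lesssim\frac rq\sum_j\omega_{jk}\Theta_j\le r^{3/4}.
\end{equation}
Also $\rho_k^\circ(y_k)=1/2+O(1/N)$ and $r\Theta_j\le1/N$. Expanding $\log((1-x)/x)$ near $x=1/2$ and using \eqref{eq:ratio} gives
\begin{equation}\label{eq:lin}
\log\frac{\hat g_{k+1}}{g_{k+1}}-\log\frac{\hat g_k}{g_k}
=-\frac4q\sum_j\omega_{jk}\Big\{\zeta_{jk}+O\Big(\frac{r\Theta_j}N\Big)\Big\},
\end{equation}
where
\[
\zeta_{jk}=\frac{2\epsilon_j(y_k)-\epsilon_j(y_{k-1})-\epsilon_j(y_{k+1})}{2(g_k+g_{k+1})},\qquad|\zeta_{jk}|\lesssim r\Theta_j .
\]
In particular $\hat g_k/\ell=1+O(Nr^{3/4})=1+o(1)$, so the construction succeeds.

\emph{Proof of (P1).} Group the subwindows into blocks $\{j-2,j-1,j,j+1\}$ with $j\equiv2\pmod4$. Call a block \emph{good} if subwindow $j-2$ has observations above $x_{j-2}+\ell$ and below $x_{j-2}-\ell$, if $|x_j-x_{j-2}|\le\ell/(8K)$, and if $G_j$ holds. This has conditional probability bounded below.

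Let $G_I$ be the event that $G_0$ holds and that, in each half of $I$, at least $q$ good blocks start in each of the intervals $[i,i+1]\ell/(8K)$, $i\in\mathbb Z$, contained in $[-4K^2AN\ell,4K^2AN\ell]$. With probability bounded below, $G_0$ holds and $X$ is $O(N\ell)$ at the end of the first quarter of $I$. Apply Lemma \ref{lem:occ}(ii) to the second and third quarters. Then apply Lemma \ref{lem:occ}(iii) to the blocks, with $k\asymp N$ and a union bound over $O(N)$ intervals. This gives $\P(G_I\mid\F_0)\ge c$ for small $c_1$.

On $G_I\cap\Omega_1$, all gaps lie between $0.9\ell/K$ and $1.1K\ell$. The good blocks of the first half therefore allow every marker to be defined. Those of the second half provide $q$ subwindows for each $k$. So the construction succeeds, and (P1) follows.

\emph{The errors are nearly centred.} Fix $j\equiv2\pmod4$ in the second half, and work on $\Omega_2$. Whether fewer than $q$ earlier subwindows were selected for $k$ is known at time $t_{j-2}$. Suppose subwindow $j-2$ has observations on both sides of $y_k$, and let $\tau$ be the first observation time at which this is so. Then $|X_\tau-y_k|\le Z_j$, where $Z_j$ is the largest absolute step of $X$ in that subwindow. Given $\F_\tau$, the variable $U=x_j-y_k$ is Gaussian, with mean $X_\tau-y_k$ and variance of order $\ell^2$. Recall that $e_j$ includes the indicator of acceptance. So, unless it vanishes, $2(g_k+g_{k+1})\E[\omega_{jk}\zeta_{jk}\mid\F_\tau]$ equals
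\begin{equation}\label{eq:odd}
\E\Big[\ind\{-g_k\le U\le g_{k+1}\}\big(2\bar e_j(-U)-\bar e_j(-g_k-U)-\bar e_j(g_{k+1}-U)\big)\,\Big|\,\F_\tau\Big].
\end{equation}
If $U$ were centred and $g_k=g_{k+1}$, this would be zero, because by (P3) the integrand would be odd in $U$. Each of the three terms is a multiple of
\[
\int_{w-g_{k+1}}^{w+g_k}\bar e_j(y)\,p(w-y)\,dy,\qquad w\in\{0,-g_k,g_{k+1}\},
\]
where $p$ is the density of $U$. This integral is Lipschitz in $w$, $g_k$, $g_{k+1}$ and the mean of $U$, with constant $O(\sup|\bar e_j|/\ell)$. No regularity of $\bar e_j$ is needed for this. Writing $\bar\Theta_j=\E[\Theta_j\mid\F_0]$, we conclude from \eqref{eq:gaps} that \eqref{eq:odd} is $O(r\bar\Theta_j(\ell/N+Z_j))$.

Given $\F_{t_{j-2}}$, the number of markers in the range of subwindow $j-2$ has bounded second moment. The conditional $L^2$ norm of $Z_j/\ell$ is $O(r\sqrt{\log n})=O(1/N)$. The Cauchy--Schwarz inequality now gives
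\begin{equation}\label{eq:drift}
\sum_k\big|\E[\omega_{jk}\zeta_{jk}\mid\F_{t_{j-2}}]\big|\lesssim r\bar\Theta_j/N .
\end{equation}

Let $\mathcal K$ be a set of indices known at the midpoint of $I$. There are fewer than $N^2$ variables $\sum_{k\in\mathcal K}\omega_{jk}\zeta_{jk}$, one for each block. Each is $O_*(r)$ and is known at the end of its block. By \eqref{eq:drift} and the first inequality in \eqref{eq:burk},
\[
\frac1q\sum_j\sum_{k\in\mathcal K}\omega_{jk}\zeta_{jk}=\frac1q\,O_*\Big(N^2\cdot\frac rN+Nr\Big)=O_*(r).
\]
The remainders in \eqref{eq:lin} add up to $O(r(qN)^{-1}\sum_j\Theta_j)=O_*(r)$. Summing \eqref{eq:lin}, we find that on $\Omega_1$ and the event of success
\begin{equation}\label{eq:slope}
\sigma_I\hat g_k/g_k=1+O_*(r)
\end{equation}
for any index $k$ known at the midpoint of $I$.

\emph{Proof of (P2).} Oscillations are subadditive, so we may assume that $|J|\le\delta$ and $J\subset[-AN\ell,AN\ell]$. On $\Omega_2$, the interval $J$ is covered by a bounded number of cells $[y_{k-1},y_k]$ with $|k|\le k^*$. Consider one which meets $J$; its index is known at the midpoint. For $z,z'$ in its intersection with $J$,
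\begin{equation}\label{eq:three}
\sigma_I\phi[z,z']=\frac{\sigma_I\hat g_k}{g_k}\cdot\frac{\rho_k^\circ(y_k)}{\rho_k(y_k)}\cdot(g_k+g_{k+1})\rho_k[z,z'].
\end{equation}
If $\omega_{jk}=1$, then $x_j$ is within $A\ell$ of $J$. For $j$ in the second half and given $\F_0$, the variable $x_j$ is independent of $e_j$ and has density $O(1/(N\ell))$. So for any functionals $a_j(x)\ge0$ of $e_j$ and $x$, Jensen's inequality gives
\[
\E\Big(\frac1q\sum_j\omega_{jk}a_j(x_j)\Big)^p\le\frac1q\sum_j\E\big[\omega_{jk}a_j(x_j)^p\big]
\lesssim\frac{N^2}{qN}\sup_{j,x}\E\,a_j(x)^p .
\]
Use this with $a_j=\Theta_j$ and with $a_j(x)=\osc(e_j;J-x)$. By \eqref{eq:delta}, the second factor in \eqref{eq:three} is $1+O_*(r)$. By \eqref{eq:ratio}, the third is $z'-z+O_*(r\delta)$, uniformly in $z,z'$. Together with \eqref{eq:slope}, this proves (P2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\varepsilon>0$; constants may now depend on it. We first show that, with probability at least $1-\varepsilon$, the following statements hold.
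\begin{itemize}
\item[(a)] $\sup|e_I|\le\ell_I/(10K)$ for all windows.
\item[(b)] $D(0)\gtrsim1$, $\sup|X|+\sup L\lesssim1$ and $L\gtrsim D^{1+\eta}$.
\item[(c)] $\osc(e_I;J)\lesssim r|J|^{1-\eta}$ for all windows and all intervals with $|J|\ge\delta$.
\item[(d)] For some $c_2>0$, whenever $\ell=2^k\delta\le c_2D(z)^{1+3\eta}$ and $k\ge b$, there is an accepted window of radius $\ell$ with $|x_I-z|\le\ell/(2K)$.
\end{itemize}
Statement (a) follows from (P2). Statement (b) follows from Lemma \ref{lem:occ}(i) and Brownian scaling. For (c), it suffices to consider dyadic intervals of length $2^{-i}\in[\delta,4A\ell_I]$. For each $i$ there are $O(4^i)$ relevant pairs $(I,J)$. By (P2), the maximum of $\osc(e_I;J)/(r|J|^{1-\eta})$ has $p$-th moment $O(\sum_i4^i2^{-i\eta p})$, which is bounded for large $p$.

For (d), divide $\R$ into intervals of length $\ell/(2K)$. By (b), if $c_2$ is small, $X$ spends a time at least $2\ell^{2-\eta}$ in the one containing $z$. At most $\ell^2$ of this time falls after the last window of radius $\ell$. Apply Lemma \ref{lem:occ}(iii) to the events $G_I$. Outside the events already excluded, and up to $o(1)$, (d) fails with probability $O(\sum\ell^{-1}\exp(-c\ell^{-\eta}))$. The sum is over the radii $\ell\lesssim c_2$, so it is small when $c_2$ is small.

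\emph{The global ruler.} Assume (a)--(d). We treat the upward chain; the downward one is analogous. Put $\ell_i=\ell_{I_i}$, $\varsigma=\varsigma_n=\sigma_{I_0}$, $\bar D=D\vee\delta$ and $D_n=\delta^{1-4\eta}$. (If $I_0$ does not exist, put $\varsigma_n=1$.) By (a) and \eqref{eq:inverse},
\[
z_{i+1}-z_i\asymp\ell_i,\qquad|J_i|\asymp\ell_i\wedge\ell_{i+1},
\]
and every ruler $\phi_I$ of the chain is evaluated only within $A\ell_I$ of $x_I$. A window as in (d) satisfies $|\phi_I(z)|\le\ell_I$. Hence $\ell_i\gtrsim\bar D(z_i)^{1+3\eta}$, and the chain can stop only where $c_2D(z_i)^{1+3\eta}<2^b\delta\le\delta^{1-\eta}$. So the domain of $\Psi$ contains $\{D\ge D_n/2\}$, and every accepted window of order $0$ with $D(x_I)\ge D_n$ is linked.

If $z_i\le z\le\max X$, then $\bar D(z_i)\gtrsim\bar D(z)$, by concavity of $D$ on the range and (b). The points $z_i$ with $\bar D(z_i)\in(a/2,a]$ lie in two intervals of length $a$, and their spacings are $\gtrsim a^{1+3\eta}$. Summing over dyadic $a$ shows that $O(\bar D(z)^{-3\eta})$ points of the chain precede $z$. By (c), each of these links changes $\log(\gamma_i/\sigma_{I_i})$ by $O(r|J_i|^{-\eta})=O(r\bar D(z)^{-2\eta})$. Since $r\delta^{-5\eta}\to0$, we obtain
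\begin{equation}\label{eq:chain}
\varsigma\gamma_i/\sigma_{I_i}=1+O\big(r\bar D(z)^{-5\eta}\big)\qquad\text{whenever }z_i\le z\le\max X .
\end{equation}
If $D(z)\ge a$ for a fixed $a>0$, the number of links is bounded. Then (c) and \eqref{eq:chain} give $\varsigma\Psi(z)-z=O(r)$, which is the second claim in \eqref{eq:vol}.

\emph{The linked windows.} Put
\[
H(x)=\max_{I\text{ of order}\ge b}\frac{\ell_I^\eta}{r\delta}\osc\big(e_I;[x-x_I-A\delta,\,x-x_I+A\delta]\big).
\]
By (P2) and a change of variables, $\E\int H^p\lesssim\sum_I\ell_I^{\eta p}\lesssim1$ for large $p$. Let $I$ be linked and $|x-x_I|\le\delta$. The interval $J_I$ has length of order $\delta$ and meets at most two links of the chain. By \eqref{eq:chain},
\[
\varsigma\Psi[J_I]=|J_I|+O(r\delta\,\Gamma(x)),\qquad\Gamma:=\bar D^{-5\eta}(1+H).
\]
Also $\sigma_I\phi_I[J_I]=|J_I|+O(r\delta\Theta_I)$. A polynomial of degree $d$ which is bounded by $1$ on $[0,1]$ is $O((1+|y|)^d)$ on $\R$. Combining these facts with \eqref{eq:poly}, and with \eqref{eq:taylor} on dyadic ranges of $|s-t_I|$, we get
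\begin{equation}\label{eq:local}
|\varsigma\tilde\sigma_I(s)-\sigma_s|\lesssim r\Big(1+\frac{|s-t_I|}h\Big)^{\beta+1}a_I,\qquad
a_I=\Theta_I'+\inf_{|x-x_I|\le\delta}\Gamma(x),
\end{equation}
for all $s\in[0,1]$, with variables $\Theta_I'=O_*(1)$.

Let $\mathcal L(x)$ be $\delta$ times the number of windows of order $0$ with $|x_I-x|\le\delta$. The starting positions of two such windows, $k$ windows apart, are within $2\delta$ of each other with probability $O(k^{-1/2})$. Hence $\E\int\mathcal L^2\lesssim1$. By H\"older's inequality,
\[
h\sum_I\inf_{|x-x_I|\le\delta}\Gamma(x)^4\le\int\mathcal L\,\Gamma^4
\le\Big(\int\mathcal L^2\Big)^{\frac12}\Big(\int\bar D^{-80\eta}\Big)^{\frac14}\Big(\int(1+H)^{16}\Big)^{\frac14},
\]
where the integrals are over the $\delta$-neighbourhood of the range of $X$. As $80\eta<1$, it follows that $h\sum_Ia_I^4=O_\P(1)$.

\emph{The gaps between linked windows.} Let $I(s)$ be the window used for $\hat\sigma^n_s$, and put $\Lambda(s)=1+|s-t_{I(s)}|/h$. Define $\Lambda_0(s)$ in the same way from the nearest accepted window of order $0$, with $\Lambda_0=1/h$ if there is none. The events $G_I$ of order $0$ are independent given $\F_0$, so $\Lambda_0(s)=O_*(1)$. Gaussian bounds and the same independence show that, w.o.p.:
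\begin{itemize}
\item every period of length $h\log^2n$ contains an accepted window of order $0$, and $X$ oscillates over it by at most $\delta\log^2n$;
\item over every period of length $D_n^2\log^2n$, the process $X$ oscillates by more than $5D_n$, and therefore visits $\{D\ge2D_n\}$.
\end{itemize}
Thus $\Lambda(s)=\Lambda_0(s)$ when $D(X_s)\ge2D_n$. The remaining times have measure $O(D_n)$ by (b), and they satisfy $\Lambda(s)\lesssim h^{-1}D_n^2\log^2n\le\delta^{-9\eta}$. Since $4\eta+9\eta(4\beta+6)<1$, we get $\int_0^1\Lambda^{4\beta+6}=O_\P(1)$. Moreover, $\int_0^1\Lambda(s)^{-2}a_{I(s)}^4ds\le2h\sum_Ia_I^4$.

Truncation does not increase the error, because $\sigma_s/\varsigma\in[K^{-2},K^2]$. By \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
\|\varsigma\hat\sigma^n-\sigma\|^2_{L^2[0,1]}\lesssim r^2\Big(\int_0^1\Lambda^{4\beta+6}\Big)^{1/2}\Big(h\sum_Ia_I^4\Big)^{1/2}=O_\P(r^2).
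\]
As $\varepsilon$ was arbitrary, \eqref{eq:vol} is proved.

\emph{The copula.} The derivative of a Gaussian copula with respect to its correlation $\varrho$ is the bivariate normal density at $(\Phi^{-1}(u),\Phi^{-1}(v))$ \cite{Plackett}. This is at most $1/(2\pi\sqrt{1-\varrho^2})$, so the copula is $(2\pi)^{-1}$-Lipschitz in $\arccos\varrho$. For $\varrho=\sqrt{T_s/T_t}$, this angle is the argument of the vector $(\|\sigma\|_{L^2[0,s]},\|\sigma\|_{L^2[s,t]})$, whose length is $\sqrt{T_t}$. Replacing $\sigma$ by $\varsigma\hat\sigma^n$ moves the vector by at most $\|\varsigma\hat\sigma^n-\sigma\|_{L^2[0,1]}$. Therefore
\[
|\hat C^n(s,t;u,v)-C(s,t;u,v)|\le\frac{\|\varsigma\hat\sigma^n-\sigma\|_{L^2[0,1]}}{4\sqrt{T_t}},
\]
and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We compare two mixtures, as in the method of fuzzy hypotheses \cite[Chapter 2]{Tsy}. Both use the same prior on $\sigma$. The effect of $f_n$ is absorbed by a shift of the prior coefficients which depends on the past of the observed path.

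\emph{The prior.} Let $\mathsf B\ge0$ be the cardinal B-spline of order $k=d+2$. It is supported on $[0,k]$, its $d$-th derivative is Lipschitz, and its integer translates sum to $1$. With $\mathsf B_{lj}(x)=\mathsf B(2^lx-j)$, it satisfies the refinement relation
\[
\mathsf B_{l-1,j}=\sum_{i=0}^k2^{1-k}\binom ki\mathsf B_{l,2j+i}.
\]
Choose $l^*$ with $2^{-l^*}\asymp n^{-1/(2\beta+1)}$. Let $\alpha_{lj}$, for $1\le l\le l^*$ and $-k<j<2^l$, be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put
\[
\sigma^\alpha=\exp\Big(\sum_{l,j}b_l\alpha_{lj}\mathsf B_{lj}\Big),\qquad b_l=c_3\,2^{-\beta l}\,2^{-\beta(l^*-l)/2}.
\]
The exponent has $\beta$-H\"older norm $O(\sum_lb_l2^{\beta l})=O(c_3)$. We fix $c_3$ so small that every $\sigma^\alpha$ is a deterministic element of $\Sigma_\beta$.

Let $\theta=\vartheta r_n$, with a small $\vartheta>0$ to be chosen. Put $F(y)=\int_0^ye^{\theta\sin w}dw$ and $f_n=F^{-1}$.

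\emph{The shift.} For data $y=(y_1,\dots,y_n)$ and $y_0=0$, put $\upsilon(x)=\sin y_{\lfloor nx\rfloor}$ for $x\in[0,1]$, and $\upsilon(x)=0$ for $x<0$. On $[0,1]$ define $V_l=\sum_j\upsilon(j2^{-l})\mathsf B_{lj}$. Then $V_0=0$, $|V_l|\le1$ and $V_l-V_{l-1}=\sum_jc_{lj}\mathsf B_{lj}$, where
\[
c_{lj}=\upsilon(j2^{-l})-\sum_{i:\,0\le j-2i\le k}2^{1-k}\binom k{j-2i}\upsilon(2i\,2^{-l}).
\]
The weights in the last sum add up to $1$, and $c_{lj}$ involves only observations made by time $j2^{-l}$. With $a_{lj}(y)=\theta c_{lj}/b_l$, we have
\begin{equation}\label{eq:shift}
\sigma^{\alpha+a(y)}=\sigma^\alpha\exp(\theta V_{l^*}).
\end{equation}
Let $P$ be the law of $(\alpha,y)$ when $\alpha$ follows the prior and $y$ is generated with $\sigma^\alpha$ and $f=\mathrm{id}$. Let $Q$ be the law of $(\alpha'-a(y),y)$ when $\alpha'$ follows the prior and $y$ is generated with $\sigma^{\alpha'}$ and $f=f_n$. Under $Q$, the true volatility is \eqref{eq:shift}.

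\emph{The laws $P$ and $Q$ are close.} List the variables so that $\alpha_{lj}$ comes between $y_i$ and $y_{i+1}$, where $i=\max(0,\lfloor nj2^{-l}\rfloor)$. For fixed $y$, the shift is a translation of $\alpha$ and has Jacobian $1$. Both densities therefore factor into the following conditional densities, each of which depends only on earlier variables.

The variable $\alpha_{lj}$ has the prior density under $P$, and its translate by $-a_{lj}$ under $Q$. The squared Hellinger distance $1-\int\sqrt{pq}$ between these two is $O(a_{lj}^2)$. Since $\E_Pc_{lj}^2\lesssim2^{-l}$,
\[
\sum_{l,j}\E_Pa_{lj}^2\lesssim\theta^2\sum_lb_l^{-2}\lesssim\vartheta^2 .
\]

Under $P$, the variable $y_{i+1}$ is $N(y_i,v_i)$. Under $Q$, the variable $F(y_{i+1})$ is $N(F(y_i),v_i')$. Here $v_i$ and $v_i'$ are the integrals over $[i/n,(i+1)/n]$ of the squares of $\sigma^\alpha$ and of \eqref{eq:shift}. Under $Q$, the variable $(y_{i+1}-y_i)F'(y_i)/\sqrt{v_i'}$ has a density of the form $\Phi'(G(z))G'(z)$, with $G(0)=0$ and $|\log G'(z)|\lesssim\theta\min(1,|z|/\sqrt n)$. The square root of this density differs from $\sqrt{\Phi'(z)}$ by $O(\theta n^{-1/2}(1+|z|^3)e^{-z^2/16})$. So the conditional law of $y_{i+1}$ under $Q$ is at squared Hellinger distance $O(\theta^2/n)$ from $N(y_i,v_i'/F'(y_i)^2)$. The latter is at squared distance
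\[
O\Big(\theta^2\sup_{i/n\le x\le(i+1)/n}|V_{l^*}(x)-\sin y_i|^2\Big)
\]
from $N(y_i,v_i)$, and this has $P$-expectation $O(\theta^22^{-l^*})$. The total over $i$ is $O(\theta^2(1+n2^{-l^*}))=O(\vartheta^2)$.

Thus the sum $\mathcal H$ of all the conditional squared Hellinger distances satisfies $\E_P\mathcal H\lesssim\vartheta^2$. We conclude by the usual stopping argument for Hellinger processes \cite[Chapter V]{JS}. Let $Q'$ use the conditional densities of $Q$ as long as the running sum, including the current term, is at most $\vartheta$, and those of $P$ afterwards. The product of the conditional affinities of $P$ and $Q'$ is everywhere at least $1-\vartheta$. By successive integration, so is their affinity, and their total variation distance is at most $\sqrt{2\vartheta}$. The densities of $Q$ and $Q'$ agree on $\{\mathcal H\le\vartheta\}$, so
\begin{equation}\label{eq:tv}
\sup_E|P(E)-Q(E)|\le\sqrt{2\vartheta}+P(\mathcal H>\vartheta)\lesssim\sqrt\vartheta .
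\end{equation}

\emph{The copulas are separated.} Let $T$ and $T'$ be the clocks of $\sigma^\alpha$ and of \eqref{eq:shift}. Let $C$ and $C'$ be the corresponding copulas at $(s,t;u,v)$. All four are functions of $(\alpha,y)$. Under $P$, the function $V_{l^*}-\sin X$ tends to zero in $L^2(dx\otimes dP)$. Hence
\[
\log\frac{T_s'}{T_t'}-\log\frac{T_s}{T_t}=2\theta\big(Z+o_P(1)\big),\qquad
Z=\frac1{T_s}\int_0^{T_s}\!\sin W_x\,dx-\frac1{T_t}\int_0^{T_t}\!\sin W_x\,dx .
\]
We have $|Z|\le2$. Moreover, $\E_P[Z^2\mid T]$ is a continuous function of $(T_s,T_t)$, which is positive because Wiener measure has full support. The pair $(T_s,T_t)$ stays in a fixed compact subset of $\{0<x<x'\}$. So $P(|Z|\ge c_4)\ge c_4$, for some $c_4>0$ which depends on neither $n$ nor $\vartheta$. By the derivative formula of \cite{Plackett}, the copula at $(u,v)$ has a derivative in $\log(T_s/T_t)$ which is bounded below on compact subsets of $(-\infty,0)$. Therefore, for some $c_5>0$ and all large $n$,
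\[
P(|C-C'|\ge2c_5\theta)\ge c_4/2 .
\]

Choose $\vartheta$ so that \eqref{eq:tv} is at most $c_4/4$. Then every estimator $\tilde C=\tilde C(y)$ satisfies
\[
P(|\tilde C-C|\ge c_5\theta)+Q(|\tilde C-C'|\ge c_5\theta)\ge c_4/4 .
\]
The two terms are the averages, under the prior, of the error probabilities for $f=\mathrm{id}$ and for $f=f_n$. One of them is at least $c_4/8$, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Azais} J.-M. Aza\"is. Approximation des trajectoires et temps local des diffusions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 25:175--194, 1989.
\bibitem{BST} E. Bibbona, L. Sacerdote and E. Torre. A copula-based method to build diffusion models with prescribed marginal and serial dependence. arXiv:1509.02319, 2015.
\bibitem{BHK} R. Bu, K. Hadri and D. Kristensen. Diffusion copulas: identification and estimation. arXiv:2005.03513, 2020.
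\bibitem{CF} X. Chen and Y. Fan. Estimation of copula-based semiparametric time series models. \emph{J. Econometrics}, 130:307--335, 2006.
\bibitem{CLLP} K. Christensen, W. Liu, Z. Liu and Y. Potiron. The realized copula of volatility. arXiv:2604.15811, 2026.
\bibitem{DNO} W. F. Darsow, B. Nguyen and E. T. Olsen. Copulas and Markov processes. \emph{Illinois J. Math.}, 36:600--642, 1992.
\bibitem{GGR} C. Genest, K. Ghoudi and L.-P. Rivest. A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika}, 82:543--552, 1995.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HNW} P. D. Hoff, X. Niu and J. A. Wellner. Information bounds for Gaussian copulas. \emph{Bernoulli}, 20:604--622, 2014.
\bibitem{Hoff} M. Hoffmann. Minimax estimation of the diffusion coefficient through irregular samplings. \emph{Statist. Probab. Lett.}, 32:11--24, 1997.
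\bibitem{Jacod} J. Jacod. Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 34:505--544, 1998.
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\bibitem{Plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360, 1954.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, 3rd edition, 1999.
\bibitem{SZ} O. Sauri and T. C. Zinn. Estimating the copula of a class of time-changed Brownian motions: a non-parametric approach. arXiv:2011.06955, 2020.
\bibitem{Schmitz} V. Schmitz. \emph{Copulas and Stochastic Processes}. PhD thesis, RWTH Aachen, 2003.
\bibitem{SAW} J. Segers, R. van den Akker and B. J. M. Werker. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann. Statist.}, 42:1911--1940, 2014.
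\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WM} C. D. Wang and P. A. Mykland. The estimation of leverage effect with high-frequency data. \emph{J. Amer. Statist. Assoc.}, 109:197--215, 2014.
\bibitem{WG} A. G. Wilson and Z. Ghahramani. Copula processes. \emph{Advances in Neural Information Processing Systems}, 23, 2010.
\end{thebibliography}

\end{document}
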